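\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\CI}{\mathrm{CI}}

\title{\bf The Price of an Unknown Interference Depth\\ in Network Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the depth $k_0$ of network interference is unknown, Du, Ding, Fan and Lv (2024) infer the average direct treatment effect on the treated (ADET) from a conservative upper bound $K$. We determine what this costs. Suppose that $k$-hop neighborhoods contain at most $b_k$ of the $n$ nodes and that their features take $d_k$ values. In the worst case over networks and feature mappings, the shortest confidence interval valid for all depths up to $K$ has expected length of order
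\[
n^{-1/2}+\min\big\{b_K\sqrt{d_{k_0}}/n,\ \sqrt{b_K/n}\big\},
\]
provided that the error variance is known or $d_K$ is at most a small multiple of $n$. Thus an interval can adapt to the number of features at the true depth, but it must pay for the largest neighborhood entertained. The bounds are finite-sample and match up to constants. The lower bound uses interference functions with only two values, and the upper bound needs no exact matches or signal strength condition. For the number-of-treated-neighbors mapping, root-$n$ inference is possible on all networks of maximum degree $\Delta$ if and only if $\Delta=O(n^{1/3})$. Point estimators, unlike intervals, can adapt to both $b_{k_0}$ and $d_{k_0}$, up to a factor that is constant for fixed $K$.
\end{abstract}

\noindent{\it Keywords:} Network interference; Average direct treatment effect on the treated; Honest confidence intervals; Adaptation; Minimax lower bounds

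\section{Introduction}

In an experiment on a network, the outcome of a node may respond to treatments given several hops away. The analyst seldom knows how many hops matter. Assuming too few can invalidate the inference, so it is natural to assume too many and let the data remove what is not needed. This paper asks how much precision can be recovered in that way.

Much of the literature treats the interference structure as given. \citet{lw} obtain root-$n$ estimation of direct effects on random graphs when outcomes are smooth in the treated fraction of neighbors. \citet{khs} and \citet{ka} study minimax risks for unit-specific outcome functions under a specified interference model. Under unknown interference, \citet{sah} show that standard estimators can remain consistent while the usual confidence statements fail. \citet{ghsw} prove an impossibility theorem for testing one exposure mapping against a richer one. These results do not give the length of a valid interval when the depth is unknown.

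The closest works are \citet{bfv} and \citet{hnci}, in which all nodes share one interference function of a discrete neighborhood feature. \citet{bfv} select the depth by a Lepski-type rule. \citet{hnci} work with an upper bound on the depth. They match treated to untreated nodes by least squares, fuse equal values of the interference function to undo the overfitting, and build a confidence set for the depth to guide the choice of the bound. Their intervals require an exact match for every treated node, and their fusion and depth selection require separated signals. They give no lower bound.

We find the optimal length in this model. Write
\begin{equation}\label{eq:rho}
\rho(b,d)=\frac1{\sqrt n}+\min\Big\{\frac{b\sqrt d}{n},\sqrt{\frac bn}\Big\}.
\end{equation}
If the depth $k_0$ is known, the minimax length is of order $\rho(b_{k_0},d_{k_0})$. Treating the bound $K$ as the truth gives $\rho(b_K,d_K)$. Our main result is that the best achievable length is of order $\rho(b_K,d_{k_0})$. The gap from the known-depth rate can be large: in Example \ref{ex}, allowing one extra hop changes the optimal length from $n^{-1/2}$ to $n^{-1/6}$. No method of fusion or depth selection can avoid this loss while retaining uniform coverage. To our knowledge, both the known-depth rate and the adaptive rate are new.

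Limits on adaptive intervals for linear functionals go back to \citet{low} and \citet{cl}. Given the treatments, our problem is of their type, and a valid interval must allow for the worst-case contribution of every unmatched treated node. The partial adaptation found here comes from averaging over the randomization.

Section \ref{sec:model} gives the model and the basic estimator. Section \ref{sec:ci} presents the lower bounds and an interval that attains them. Section \ref{sec:est} treats point estimation, and Section \ref{sec:disc} discusses what remains open. All proofs are in the Supplementary Material.

\section{Model setting under network interference}\label{sec:model}

\subsection{Model assumptions}

Let $G$ be a known undirected graph on $n\ge2$ nodes, not necessarily connected. Let $B_i(k)$ be the set of nodes within distance $k$ of node $i$, including $i$, and put $b_k=\max_i|B_i(k)|$. We call $k$ the \emph{depth}; it is the neighborhood size of \citet{hnci}. The treatments $Z_i\sim\mathrm{Bernoulli}(p_i)$ are independent, with known $p_i\in[c_0,1-c_0]$ for some $c_0>0$. Write $n_1=\sum_iZ_i$ and $n_0=n-n_1$.

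\begin{assumption}[Nested features]\label{as:nest}
For $0\le k\le K$, the feature $X_i^k$ of node $i$ is a known function of $(Z_j:j\in B_i(k)\setminus\{i\})$. There are maps $\pi_k$, common to all nodes, such that $X_i^{k-1}=\pi_k(X_i^k)$.
\end{assumption}

Assumption \ref{as:nest} is in force throughout. The feature $X_i^k$ corresponds to $\gamma_0(G_i^{Z}(k))$ in \citet{hnci}. It may record fixed attributes of the node, such as its degree or its village. Let $\mathcal X_k$ be the set of values attainable at depth $k$ over all nodes and assignments, and put $d_k=|\mathcal X_k|$. Both $b_k$ and $d_k$ are nondecreasing in $k$. A standard choice is the \emph{count mapping} $X_i^k=(M_{i,1},\dots,M_{i,k})$, where $M_{i,l}$ is the number of treated nodes at distance $l$ from $i$ and $X_i^0$ is constant.

\begin{definition}[Outcome model]
The class $\Theta_k$ consists of all $\theta=(f,\tau_1,\dots,\tau_n)$ with $f:\mathcal X_k\to[-1,1]$ and $|\tau_i|\le1$. Under $\theta$ we observe $Z$ and
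\begin{equation}\label{eq:model}
Y_i=Z_i\tau_i+f_i+\epsilon_i,\qquad f_i=f(X_i^k),
\end{equation}
where the $\epsilon_i$ are i.i.d.\ $N(0,\sigma^2)$, independent of $Z$, and $\sigma\le1$. The ADET is $\tau=n_1^{-1}\sum_iZ_i\tau_i$, with $\tau=0$ if $n_1=0$.
\end{definition}

By nesting, $\Theta_0\subset\dots\subset\Theta_K$. Fix $\alpha\in(0,0.1]$. An interval $\CI$ is \emph{honest} if $\Prob_\theta(\tau\in\CI)\ge1-\alpha$ for every $\theta\in\Theta_K$. The probability is over both treatments and errors, so our lower bounds also apply to intervals that are valid conditionally on $Z$. We measure the interference beyond depth $k$ by
\begin{equation}\label{eq:A}
A_k=\min_{\varphi}\sum_i\E\{f_i-\varphi(X_i^k)\}^2 .
\end{equation}
This quantity is nonincreasing in $k$ and vanishes on $\Theta_k$. The letters $c$ and $C$ denote positive constants depending at most on $c_0$ and $\alpha$. With $q(b,d)=\min(n,bd)$, we have $n\rho(b,d)=\sqrt n+\sqrt{b\,q(b,d)}$.

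\subsection{The neighborhood-excluded estimator}

Put $\xi_i=(Z_i-p_i)/(1-p_i)$ and $w_i=(1-Z_i)/(1-p_i)$. The expected cell sizes $\mu_k(x)=\sum_j\Prob(X_j^k=x)$ are known from the design. For $k\le l\le K$, define
\begin{equation}\label{eq:T}
\hat f_i^{k,l}=\frac{\sum_{j\notin B_i(l)}w_jY_j\one\{X_j^k=X_i^k\}}{\mu_k(X_i^k)+b_l},
\qquad
T_{k,l}=\sum_i\xi_i\big(Y_i-\hat f_i^{k,l}\big).
\end{equation}
The statistic $T_{k,l}$ estimates $n_1\tau$. It matches on features of depth $k$ and discards matches within distance $l$. Keeping these two indices separate is what permits adaptation. The denominator contains no realized cell count, so $\hat f_i^{k,l}$ is a polynomial of low degree in the treatments, and this gives a sharp variance bound.

Leave-out adjustment appears in \citet{wg}, and the second-order form of \eqref{eq:T} resembles the estimators of \citet{robins}. Excluding neighbors from the training sample is an idea of \citet{emm} and \citet{yzl}. The latter adjust for $d$ fixed covariates when degrees are of order $b$ and each neighbor has influence $O(1/b)$. With $F$ folds, their sufficient condition is $db^2F^2\log^2F=o(n)$, where $F$ is of order $b$ for unit-level splitting. Our features depend on the treatments, and we place no bound on the influence of a single neighbor.

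\begin{proposition}\label{prop:known}
For $\theta\in\Theta_k$, we have $\E(T_{k,k}-n_1\tau)^2\le Cn^2\rho(b_k,d_k)^2$. If $\sigma>0$ is fixed and $b_k^2d_k=o(n)$, then $(T_{k,k}-n_1\tau)/(\sigma^2\sum_i\xi_i^2)^{1/2}$ converges in law to $N(0,1)$.
\end{proposition}

For comparison, Theorem 1 of \citet{hnci} assumes balanced features and $\kappa\,d(k)^{3/2}\to0$. There $d(k)$ is the number of feature values observed among untreated nodes, and $1/\kappa$ is the smallest number of untreated nodes sharing a value. Proposition \ref{prop:known} allows empty cells, in exchange for coverage that is unconditional.

\section{Inference on the ADET}\label{sec:ci}

\subsection{Understanding the cost of the upper bound $K$}\label{sec:lower}

In this subsection $K\ge1$, all $p_i=1/2$, and $\sigma=1$ is known. A \emph{cluster} is a connected component of diameter at most $K$.

\begin{theorem}\label{thm:lower}
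Let $1\le b\le n$, $d\ge3$ and $J=\min\{\lfloor(d-1)/2\rfloor,\lfloor n/b\rfloor\}$. Let $G$ consist of any $J$ clusters of $b$ nodes each, together with isolated nodes. There are nested features with $d_K\le d$ for which every honest interval and every estimator $\hat\tau$ satisfy
\[
\sup_{\theta\in\Theta_0}\E_\theta|\CI|\ge c\rho(b,d),\qquad
\sup_{\theta\in\Theta_K}\E_\theta|\hat\tau-\tau|\ge c\rho(b,d).
\]
Both bounds remain true if $f$ is known to take at most two values, at distance one from each other.
\end{theorem}

The first supremum is over the smallest model, so it bounds the length at every true depth $k_0$. The construction lets $f$ depend on the parity of the number of other treated nodes in a cluster. Treated and untreated nodes in the same cluster always see opposite parities. Such interference produces the same data as a shallow model with cluster-specific direct effects.

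\begin{example}\label{ex}
Let $n=t^3$ with $t\ge3$, and let $K=2$. Take $t$ clusters indexed by $g=0,\dots,t-1$, each on the node set $\mathbb Z_t^2$. In cluster $g$, join two nodes if they share a coordinate or differ by $\pm(1,y)$ for some $1\le y\le g$. Cluster $g$ has diameter at most two and is regular of degree $2(t-1+g)$. Let $X_i^0$ be constant, let $X_i^1$ be the degree, and let $X_i^2$ be the degree together with the parity of $M_{i,1}+M_{i,2}$. Then $b_1\le4t$, $d_1=t$, $b_2=t^2$ and $d_2=2t$.

If the depth is known to be one, Proposition \ref{prop:known} gives intervals of length $O(n^{-1/2})$. If depth two is allowed, every honest interval has expected length at least $cn^{-1/6}$ at some $\theta\in\Theta_1$.
\end{example}

\begin{remark}\label{rem}
A confidence set $\Gamma$ for the depth cannot resolve Example \ref{ex}, even under strong deep interference. Suppose that $\Prob_\theta(2\in\Gamma)\ge1-\alpha$ for every $\theta\in\Theta_2$ with $A_1\ge n/16$. Then $\Prob_\theta(2\in\Gamma)\ge1-\alpha-e^{-t/8}$ for some $\theta\in\Theta_1$. This is a shared-function instance of the phenomenon in \citet{ghsw}. It is consistent with Theorems 4--5 of \citet{hnci}, whose identifiability assumption fails here.
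\end{remark}

The rates are also sharp for the count mapping in the two basic cases below.

\begin{theorem}\label{thm:count}
Let $1\le b\le n$ and use the count mapping.
\begin{itemize}
\item[(i)] Let $K=1$. There is a graph of maximum degree less than $b$ on which every honest interval and every estimator satisfy $\sup_{\Theta_1}\E|\CI|\ge c\rho(b,b)$ and $\sup_{\Theta_1}\E|\hat\tau-\tau|\ge c\rho(b,b)$.
\item[(ii)] Let $K\ge1$, and let $G$ consist of any cluster of $b$ nodes together with isolated nodes. Every honest interval satisfies $\sup_{\Theta_0}\E|\CI|\ge c\rho(b,1)=c(n^{-1/2}+b/n)$.
\end{itemize}
\end{theorem}

For the count mapping on a graph of maximum degree $\Delta$, both $b_1$ and $d_1$ are at most $\Delta+1$. Part (i) and Proposition \ref{prop:known} therefore give the worst-case minimax error
\[
n^{-1/2}+\min\{\Delta^{3/2}/n,\sqrt{\Delta/n}\}.
\]
It is $O(n^{-1/2})$ exactly when $\Delta=O(n^{1/3})$.

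These constructions leave treated nodes unmatched at depth $K$. A polynomial loss persists when every treated node has many matches.

\begin{proposition}\label{prop:bal}
Let $m\ge1$ and $24m\le b\le n$, and let $G$ be as in Theorem \ref{thm:count}(ii). There are nested features with $d_{K-1}=1$ and $d_K=2$ for which the following hold. With probability at least $1-e^{-b/8}$, each value of $X^K$ is shared by at least $m$ untreated nodes. Every honest interval has $\E_\theta|\CI|\ge cb/(n\sqrt m)$ at a parameter with $f\equiv0$.
\end{proposition}

Take $b\asymp n^{3/4}$ and $m\asymp\log n$. The conditions of Theorem 1 of \citet{hnci} then hold with probability tending to one. Yet honest intervals have length at least $cn^{-1/4}/\sqrt{\log n}$ at a parameter with no interference. Hence a fused interval can achieve the oracle length $n^{-1/2}$ here only by assuming a minimum gap between the values of $f$, as their Theorem 3 does, or by otherwise giving up uniform coverage.

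\subsection{An interval that attains the lower bound}

We return to general $p_i$ and $\sigma$.

\begin{assumption}[Estimable variance]\label{as:var}
Either $\sigma$ is known or $d_K\le c_0n/2$.
\end{assumption}

Regress the untreated outcomes on the indicators of their depth-$k$ features. Let $R_k$ be the residual sum of squares and $\nu_k$ its degrees of freedom. Set $\hat\sigma^2=\sigma^2$ if $\sigma$ is known. Otherwise set $\hat\sigma^2=\min(1,R_K/\nu_K)$, with $\hat\sigma^2=1$ if $\nu_K=0$. The lack of fit at depth $k$ is
\[
\hat A_k=R_k-\nu_k\hat\sigma^2 .
\]
This statistic can miss deep interference with $A_k$ up to order $v_k=\sqrt n+q(b_K,d_k)$. We make the interval wide enough to absorb what it can miss. For $u$ in the grid $\mathcal U=\{v_0,2v_0,4v_0,\dots\}$, put $k(u)=\max\{k\le K:v_k\le u\}$. Define
\begin{equation}\label{eq:CI}
\begin{aligned}
\hat u&=\min\{u\in\mathcal U:\hat A_{k(u)}\le u\},\\
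\CI&=\big\{t\in[-1,1]:|T_{k(\hat u),K}-n_1t|\le L\sqrt{n+b_K\hat u}\big\}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:var}, there is a constant $L$ depending only on $c_0$ and $\alpha$ for which \eqref{eq:CI} is honest and, for every $\theta\in\Theta_K$,
\[
\E_\theta|\CI|\le C\min_{0\le k\le K}\Big\{\rho(b_K,d_k)+\frac{\sqrt{b_KA_k}}{n}\Big\}.
\]
In particular, $\sup_{\Theta_{k_0}}\E|\CI|\le C\rho(b_K,d_{k_0})$ simultaneously for all $k_0\le K$.
\end{theorem}

Theorems \ref{thm:lower} and \ref{thm:upper} give the main result. In the setting of Section \ref{sec:lower}, for all $0\le k_0\le K$, $1\le b\le n$ and $d\ge3$,
\begin{equation}\label{eq:main}
\sup_{\substack{\text{networks and features}\\ b_K\le b,\ d_{k_0}\le d}}\ \ \inf_{\CI\text{ honest}}\ \ \sup_{\theta\in\Theta_{k_0}}\E_\theta|\CI|\ \asymp\ \rho(b,d).
\end{equation}
The constants depend only on $\alpha$. Root-$n$ length can thus be guaranteed exactly when $b_K^2d_{k_0}=O(n)$. When $\sigma$ is known, $d_K$ plays no role. Taking $X_i^K=(i,(Z_j)_{j\in B_i(K)\setminus\{i\}})$ then makes \eqref{eq:CI} honest under arbitrary bounded, node-specific interference functions of depth $K$.

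\subsection{The role of the error variance}

Without Assumption \ref{as:var}, deep interference can imitate noise, and almost all adaptation is lost.

\begin{theorem}\label{thm:var}
Let $K\ge1$, $1\le b\le n$ and all $p_i=1/2$. There are a network and nested features with $b_K=b$, $d_{K-1}=1$ and $d_K\le2n$ for which the following holds. If an interval is honest for every $\sigma\in[1/2,1]$, then at $\sigma=1$,
\[
\sup_{\theta\in\Theta_0}\E_\theta|\CI|\ge c\sqrt{\frac{b}{n\log n}}.
\]
\end{theorem}

For example, take $b_K\asymp\sqrt n$ and $d_0=1$, with $\sigma$ unknown. Length $O(n^{-1/2})$ is achievable on $\Theta_0$ whenever $d_K\le n/4$. With $d_K\le2n$, the worst case rises to $n^{-1/4}$, up to a factor $\sqrt{\log n}$.

\section{Estimation with unknown depth}\label{sec:est}

The dependence on $b_K$ in \eqref{eq:main} is a cost of coverage, and a point estimator need not pay it. Put $r_k=n\rho(b_k,d_k)$ and $s_k=\sqrt n+q(b_k,d_k)$. Let $\hat k$ be the smallest $k<K$ with $\hat A_k\le s_{k+1}$, or $K$ if there is none.

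We combine the exclusion radii by a clipped version of the method of \citet{lepski}. For each $k$, set $\widetilde T_{k,K}=T_{k,K}$. For $l=K,\dots,k+1$, let $\widetilde T_{k,l-1}$ be the point of $[\widetilde T_{k,l}-r_l,\widetilde T_{k,l}+r_l]$ nearest to $T_{k,l-1}$. Let $\hat\tau$ be $\widetilde T_{\hat k,\hat k}/n_1$ truncated to $[-1,1]$, with $\hat\tau=0$ if $n_1=0$.

\begin{theorem}\label{thm:est}
Under Assumption \ref{as:var}, simultaneously for all $k_0\le K$,
\[
\sup_{\theta\in\Theta_{k_0}}\E_\theta|\hat\tau-\tau|\le C(K+1)^2\rho(b_{k_0},d_{k_0}).
\]
Applying the procedure to a suitable subsequence of depths replaces $(K+1)^2$ by $\log^2n$.
\end{theorem}

In Example \ref{ex}, this estimator has error $O(n^{-1/2})$ on $\Theta_1$ and is rate-optimal on $\Theta_2$. No honest interval can certify the smaller error throughout $\Theta_1$.

\section{Discussions}\label{sec:disc}

A conservative bound on the depth adds features and enlarges neighborhoods. By \eqref{eq:main}, the data can remove the first cost but not the second. The quantity to examine when choosing $K$ is therefore $b_K^2d_k/n$ at plausible depths $k$.

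Our results have several limits. The lower bounds are worst-case statements on unions of clusters, and a particular network or a smooth interference function may allow shorter intervals. The constant $L$ comes from moment inequalities and has not been calibrated for practical use. We do not know whether the factor in Theorem \ref{thm:est} can be made independent of both $K$ and $n$. The exact rate under a prescribed minimum number of matches also remains open, since Proposition \ref{prop:bal} gives only a lower bound.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\noindent Section \ref{app:A} proves the theorems and propositions. It uses three lemmas whose proofs are in Section \ref{app:B}. Throughout, $\mathcal E=\{\min(n_0,n_1)\ge3c_0n/4\}$, so that $\Prob(\mathcal E^c)\le C/n$ by Chebyshev's inequality. We use Hoeffding's bound $\Prob\{\mathrm{Bin}(m,1/2)<m/4\}\le e^{-m/8}$ without further comment. For $b\le n$ we have $b\le q(b,d)$, and hence
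\begin{equation}\label{eq:amgm}
b\{\sqrt n+q(b,d)\}\le n+2b\,q(b,d)\le2n^2\rho(b,d)^2 .
\end{equation}

\section{Proofs of Theorems \ref{thm:lower}--\ref{thm:est} and Propositions \ref{prop:known}--\ref{prop:bal}}\label{app:A}

\subsection{Proof of Proposition \ref{prop:known}}

The minimizer in \eqref{eq:A} is $\bar f_k(x)=\mu_k(x)^{-1}\sum_j\E[f_j\one\{X_j^k=x\}]$, which lies in $[-1,1]$. Since $\xi_iZ_i=Z_i$,
\begin{equation}\label{eq:dec}
T_{k,l}-n_1\tau=U+V_k+W_{k,l},
\end{equation}
where
\[
U=\sum_i\xi_i\epsilon_i,\qquad V_k=\sum_i\xi_i\{f_i-\bar f_k(X_i^k)\},\qquad W_{k,l}=\sum_i\xi_i\{\bar f_k(X_i^k)-\hat f_i^{k,l}\}.
\]

\begin{lemma}\label{lem:dec}
Let $\theta\in\Theta_{k_0}$ and $h=\max(k,k_0)\le l\le K$. Then
\[
\E U^2\le Cn,\qquad \E V_k^2\le Cb_{k_0}A_k,\qquad \E W_{k,l}^2\le Cb_h\,q(b_l,d_k).
\]
\end{lemma}

Taking $k_0=k=l$ gives $V_k=0$ and the first claim. If $b_k^2d_k=o(n)$, then $\E W_{k,k}^2=o(n)$. Given $Z$, the variable $U$ is $N(0,\sigma^2\sum_i\xi_i^2)$, and $\sum_i\xi_i^2\ge c_0^2n$. The second claim follows. \qed

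\subsection{Proof of Theorem \ref{thm:lower}}

The next lemma is a form of Le Cam's method. Call two random parameters $\theta,\theta'$ \emph{twins} if they are defined jointly with $(Z,Y)$ so that two conditions hold. First, each of them separately is independent of $Z$. Second, $Y$ follows \eqref{eq:model} with parameter $\theta$ given $(\theta,Z)$, and with parameter $\theta'$ given $(\theta',Z)$. Write $\tau$ and $\tau'$ for their ADETs. The two error variances may differ, provided that honesty is required at both.

\begin{lemma}\label{lem:twin}
Let $\CI$ be honest and let $\hat\tau$ be any estimator.
\begin{itemize}
\item[(a)] If twins satisfy $\Prob(\theta\in\Theta_k,\ \theta'\in\Theta_K,\ |\tau-\tau'|\ge\delta)\ge1/4$, then $\sup_{\Theta_k}\E|\CI|\ge\delta/20$ and $\sup_{\Theta_K}\E|\hat\tau-\tau|\ge\delta/8$.
\item[(b)] If all $p_i=1/2$ and $\sigma=1$, then $\sup_{\Theta_0}\E|\CI|$ and $\sup_{\Theta_0}\E|\hat\tau-\tau|$ are at least $cn^{-1/2}$. This uses only parameters with $f\equiv0$.
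\end{itemize}
\end{lemma}

For bounded $b$ we have $\rho(b,d)\le Cn^{-1/2}$. By part (b), we may therefore assume $b\ge4000$ in the proofs of Theorems \ref{thm:lower}, \ref{thm:count} and \ref{thm:var}, and we need not recover the term $n^{-1/2}$.

Label the clusters $g=1,\dots,J$, and let $S_g$ be the number of treated nodes in cluster $g$. For a node $i$ in cluster $g$, set
\[
X_i^k=g\quad(k<K),\qquad X_i^K=(g,\ (S_g-Z_i)\bmod2).
\]
Isolated nodes have feature $0$ at every depth. Since $B_i(K)$ is the whole cluster, Assumption \ref{as:nest} holds, and $d_K\le2J+1\le d$.

Let $\eta_{g,s}$, for $s\in\mathbb Z_2$, be i.i.d.\ uniform on $\{\pm1/2\}$ and independent of $(Z,\epsilon)$. Define $\theta'\in\Theta_K$ by $f'(g,s)=\eta_{g,s}$ and $\tau_i'\equiv0$. Define $\theta\in\Theta_0$ by
\[
f(g)=\eta_{g,S_g},\qquad \tau_i=\zeta_g:=\eta_{g,S_g-1}-\eta_{g,S_g}\quad\text{for $i$ in cluster $g$}.
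\]
On isolated nodes take $f(0)=f'(0)=1/2$ and $\tau_i=0$.

Given $Z$, the variables $\eta_{g,S_g}$ and $\eta_{g,S_g-1}$ are again i.i.d.\ uniform, so $\theta$ is independent of $Z$. Under both parameters, untreated nodes in cluster $g$ have mean $\eta_{g,S_g}$ and treated nodes have mean $\eta_{g,S_g-1}$. Adding $\epsilon$ to these common means makes $\theta$ and $\theta'$ twins, with $n_1(\tau-\tau')=\sum_gS_g\zeta_g$.

Given $Z$, the $\zeta_g$ are independent and symmetric, with $\E\zeta_g^2=\E\zeta_g^4=1/2$. The fourth moment of $\sum_gS_g\zeta_g$ is thus at most three times its squared variance. The Paley--Zygmund inequality gives
\begin{equation}\label{eq:PZ}
\Prob\Big\{\Big(\sum_gS_g\zeta_g\Big)^2\ge\frac1{40}\sum_gS_g^2\ \Big|\ Z\Big\}\ge\frac{0.95^2}{3}>0.3 .
\end{equation}
Each $S_g$ is below $b/4$ with probability at most $1/200$. By Markov's inequality, at least half of them are at least $b/4$ with probability at least $0.99$. Therefore
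\begin{equation}\label{eq:S}
\Prob\Big(\sum_gS_g^2\ge Jb^2/32\Big)\ge0.99 .
\end{equation}
Lemma \ref{lem:twin}(a) now applies with $k=0$ and $\delta=b\sqrt J/(36n)$. Since $J\ge\min(d,n/b)/4$, this proves both bounds. Every interference function used is constant or takes values in $\{\pm1/2\}$. \qed

\medskip
In Example \ref{ex} the degree identifies the cluster. The same twins apply with $\theta\in\Theta_1$, $J=t$ and $b=t^2$, and they give $\delta\asymp n^{-1/6}$. For Remark \ref{rem}, note that $\theta'$ has $A_1=(t^2/4)\,\#\{g:\eta_{g,0}\ne\eta_{g,1}\}$. This is at least $n/16$ with probability at least $1-e^{-t/8}$. Hence $\Prob(2\in\Gamma)\ge1-\alpha-e^{-t/8}$ under the common law of the data. That law is a mixture over $\Theta_1$, which proves the remark.

\subsection{Proof of Proposition \ref{prop:bal}}\label{app:bal}

Order the nodes of the cluster. Let $S$ be the number of treated nodes in it, and let $o_i$ be the number of untreated cluster nodes that precede $i$. Take constant features at depths below $K$. Put
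\[
X_i^K=(S-Z_i+\one\{o_i<m\})\bmod2
\]
in the cluster, and $X_i^K=0$ outside. This does not depend on $Z_i$. The first $m$ untreated cluster nodes share one value, and the remaining untreated cluster nodes share the other. With probability at least $1-e^{-b/8}$ there are at least $b/4\ge2m$ untreated cluster nodes. This proves the first claim.

Let $a=1/(10\sqrt m)$. Let $\theta$ have $f\equiv0$, with $\tau_i=a$ in the cluster and $\tau_i=0$ outside. Let $\theta'$ have $f'(x)=ax$ and $\tau_i'\equiv0$. The event $F=\{S\text{ even},\ S\ge b/4\}$ has probability at least $1/2-e^{-3}>0.45$.

On $F$, the two mean vectors differ only at the $N$ cluster nodes with $o_i<m$, and there they differ by $a$ in absolute value. The number $N$ is the position of the $m$th untreated node, truncated at $b$, so $\E N\le2m$. Given any assignment in $F$, the total variation distance between the two laws of $Y$ is at most $a\sqrt N/2$. Honesty at $\theta'$ yields
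\[
\Prob_\theta(F,\ 0\notin\CI)\le\alpha+a\sqrt{2m}/2\le0.18 .
\]
On $F$, the ADET under $\theta$ is at least $ab/(4n)$. Honesty at $\theta$ then gives
\[
\Prob_\theta\{|\CI|\ge ab/(4n)\}\ge0.45-0.18-0.1=0.17,
\]
which proves the second claim. \qed

\subsection{Proof of Theorem \ref{thm:count}}

For (ii), repeat the comparison in Section \ref{app:bal} with $m=0$ and $a=1$. The function $f'$ is then the parity of $M_{i,1}+\dots+M_{i,K}$, which is a function of the count feature. Since $N=0$, the same calculation gives $\E_\theta|\CI|\ge cb/n$.

For (i), let $J=\min\{\lfloor b/4000\rfloor,\lfloor n/b\rfloor\}$. Take $J$ disjoint cliques and leave the other nodes isolated. In clique $g$, untreated nodes have feature $S_g$ and treated nodes have feature $S_g-1$. Call $g$ \emph{good} if $S_g\ge b/8$ and no other clique $g'$ has $S_{g'}\in\{S_g-1,S_g\}$. If $g$ is good, its treated nodes are the only nodes with feature $S_g-1$.

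To choose the clique sizes, first draw them independently and uniformly from the integers in $[b/2,b]$. The identity $\sum_{m\ge0}\binom ms2^{-m}=2$ shows that $\Prob(S_g=s)\le4/b$ for every $s$. A clique therefore fails to be good with probability at most $8J/b+e^{-b/16}\le1/200$. Fix sizes for which the expected number of such cliques is at most $J/200$. With probability at least $0.99$ over $Z$, at least $J/2$ cliques are then good.

Let $f(0),\dots,f(b-1)$ and $t_1,\dots,t_J$ be i.i.d.\ uniform on $\{\pm1/2\}$ and independent of $(Z,\epsilon)$. Put $\tau_i=t_g$ in clique $g$ and $\tau_i=0$ elsewhere. This defines $\theta\in\Theta_1$. Obtain $\theta'$ by exchanging $f(S_g-1)$ with $t_g$ for every good $g$. Given $Z$, this permutes i.i.d.\ variables and preserves every mean in \eqref{eq:model}. So $\theta$ and $\theta'$ are twins, and
\[
n_1(\tau-\tau')=\sum_{g\text{ good}}S_g\{t_g-f(S_g-1)\}.
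\]
Given $Z$, the differences in braces are independent and have the law of $\zeta_g$. By \eqref{eq:PZ}, Lemma \ref{lem:twin}(a) applies with $\delta=cb\sqrt J/n$. Since $J\ge c\min(b,n/b)$, the result follows. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

The key fact is that deep interference can hide from the untreated nodes only up to a definite size.

\begin{lemma}\label{lem:fit}
Suppose that Assumption \ref{as:var} holds and $\theta\in\Theta_{k_0}$ with $k_0\le K$.
\begin{itemize}
\item[(a)] For every $k\le K$, we have $\E|\hat A_k|\le A_k+C\sqrt n$.
\item[(b)] If $k\ge k_0$, then $\E(\hat A_k^2\mid Z)\le Cn$ on $\mathcal E$.
\item[(c)] If $u\ge\sqrt n+q(b_{k_0},d_k)$, then $A_k\,\Prob(\hat A_k\le u)\le Cu$.
\end{itemize}
\end{lemma}

Fix $\theta\in\Theta_K$ and apply Lemmas \ref{lem:dec} and \ref{lem:fit} with $k_0=K$. Their constants depend only on $c_0$. Let $u^*=\min\{u\in\mathcal U:A_{k(u)}\le u\}$.

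\textit{Step 1.} We show that for every $u\in\mathcal U$,
\begin{equation}\label{eq:loc}
\Prob(\hat u=u)\le C\min(u/u^*,\,u^*/u)\quad\text{and}\quad A_{k(u)}\Prob(\hat u=u)\le Cu .
\end{equation}
The event $\hat u=u$ implies $\hat A_{k(u)}\le u$, and $u\ge v_{k(u)}$. Lemma \ref{lem:fit}(c) gives the second inequality.

For the first, suppose $u<u^*$. Then $A_{k(u)}\ge A_{k(u^*/2)}>u^*/2$, so the second inequality implies it. Now suppose $u>u^*$. Then $\hat u=u$ implies $\hat A_{k(u/2)}>u/2$, while $\E|\hat A_{k(u/2)}|\le A_{k(u^*)}+C\sqrt n\le Cu^*$. Markov's inequality gives the claim. The case $u=u^*$ is trivial.

\textit{Step 2.} We prove coverage. Put $D_u=T_{k(u),K}-n_1\tau$. Lemma \ref{lem:dec} gives $\E D_u^2\le C(n+b_Ku+b_KA_{k(u)})$. By the Cauchy--Schwarz inequality and the second part of \eqref{eq:loc},
\[
\E\big[|D_u|\one\{\hat u=u\}\big]\le C\sqrt{n+b_Ku}.
\]
Hence $\Prob(\hat u=u,\tau\notin\CI)\le C/L$. The same probability is also bounded by the first part of \eqref{eq:loc}. Taking the geometric mean of the two bounds and summing gives
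\[
\Prob(\tau\notin\CI)\le\frac C{\sqrt L}\sum_{u\in\mathcal U}\min(u/u^*,u^*/u)^{1/2}\le\frac{C}{\sqrt L}.
\]
Choose $L$ so that the last bound is at most $\alpha$.

\textit{Step 3.} We bound the length. By \eqref{eq:loc}, $\E\sqrt{\hat u}\le C\sqrt{u^*}$. Fix any $k\le K$, and let $u$ be the smallest grid point with $u\ge v_k+A_k$. Then $k(u)\ge k$, so $A_{k(u)}\le u$ and $u^*\le u\le2(v_k+A_k)$. The length is at most $2L\sqrt{n+b_K\hat u}/n_1$ on $\mathcal E$ and at most $2$ elsewhere. Therefore
\[
\E|\CI|\le\frac Cn\big\{\sqrt n+\sqrt{b_Kv_k}+\sqrt{b_KA_k}\big\},
\]
and \eqref{eq:amgm} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:var}}

The features below use the checksum device from hat-guessing games \citep{hats}. Take $J=\lfloor n/b\rfloor$ clusters of size $b$ and leave the other nodes isolated. Within each cluster, give the nodes distinct numbers $e_i\in\{1,\dots,b\}$. Let $H_g=\sum_{j\text{ in cluster }g}e_jZ_j$. Features at depths below $K$ are constant. For $i$ in cluster $g$, put
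\[
X_i^K=\big(g,\ \{H_g+e_i(1-Z_i)\}\bmod(b+1)\big),
\]
which does not depend on $Z_i$. An isolated node has $X_i^K=i$. Then $d_K\le n+J\le2n$. All treated nodes in cluster $g$ have feature $(g,H_g\bmod(b+1))$. Every other node has a feature that it shares with no one.

Let $a^2=1/\{2\log(600n)\}$. Under $\theta'$, let all values of $f'$ and the effects $\tau_i'$ of cluster nodes be i.i.d.\ $N(0,a^2)$, independent of $Z$. Isolated nodes have $\tau_i'=0$. Generate $Y$ from $\theta'$ with errors $\epsilon_i'$ of variance $1-a^2\ge1/4$. Define $\theta$ by $f\equiv0$ and $\sigma=1$, with
\[
\tau_i=t_g:=f'(g,H_g\bmod(b+1))
\]
in cluster $g$ and $\tau_i=0$ on isolated nodes.

Given $Z$, the $t_g$ are i.i.d.\ $N(0,a^2)$. The residual $Y_i-Z_i\tau_i$ equals $\tau_i'+\epsilon_i'$ for a treated cluster node, and $f'(X_i^K)+\epsilon_i'$ for any other node. Given $Z$, these residuals are i.i.d.\ $N(0,1)$ and independent of the $t_g$. Thus $\theta$ and $\theta'$ are twins.

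There are at most $3n$ Gaussian parameters, and they all lie in $[-1,1]$ with probability at least $1-6ne^{-1/(2a^2)}=0.99$. Given $Z$, the variable $n_1(\tau-\tau')$ is centered normal with variance at least $a^2\sum_gS_g^2$. It exceeds half its standard deviation in absolute value with probability above $0.6$. By \eqref{eq:S}, Lemma \ref{lem:twin}(a) applies with $k=0$ and $\delta=cab\sqrt J/n$. Since $J\ge n/(2b)$, the result follows. \qed

\subsection{Proof of Theorem \ref{thm:est}}

Fix $\theta\in\Theta_{k_0}$ and $k\le K$, and put $h=\max(k,k_0)$. By construction, $|\widetilde T_{k,k}-\widetilde T_{k,h}|\le Kr_{k_0}$ and
\[
|\widetilde T_{k,l-1}-T_{k,l-1}|\le|\widetilde T_{k,l}-T_{k,l}|+(|T_{k,l-1}-T_{k,l}|-r_l)_+ .
\]
Using \eqref{eq:dec} and $(|x|-r)_+\le x^2/(4r)$, we obtain
\begin{equation}\label{eq:clip}
|\widetilde T_{k,k}-n_1\tau|\le Kr_{k_0}+|U|+|V_k|+|W_{k,h}|+\sum_{l=h+1}^K\frac{W_{k,l-1}^2+W_{k,l}^2}{r_l}.
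\end{equation}
For $l\ge h$, the quantity $q(b_l,d_k)$ is at most both $(b_l/b_h)q(b_h,d_h)$ and $q(b_l,d_l)$. It is therefore at most their geometric mean, and Lemma \ref{lem:dec} gives
\begin{equation}\label{eq:geo}
\E W_{k,l}^2\le Cr_hr_l .
\end{equation}
We claim that the right side of \eqref{eq:clip}, multiplied by the indicator of $F_k=\{\hat k=k\}\cap\mathcal E$, has expectation at most $C(K+1)r_{k_0}$. This is clear for the first two terms.

Suppose $k\le k_0$. Then $h=k_0$, and \eqref{eq:geo} handles the $W$ terms. If $k=k_0$, then $V_k=0$. If $k<k_0$, then $F_k$ implies $\hat A_k\le s_{k_0}$. Lemma \ref{lem:dec}, Lemma \ref{lem:fit}(c) and \eqref{eq:amgm} then give
\[
\E[|V_k|\one_{F_k}]\le C\{b_{k_0}A_k\Prob(F_k)\}^{1/2}\le C(b_{k_0}s_{k_0})^{1/2}\le Cr_{k_0}.
\]

Suppose $k>k_0$. Then $h=k$ and $V_k=0$. The event $F_k$ implies $\hat A_{k-1}>s_k\ge r_k$, so $\Prob(F_k\mid Z)\le Cn/r_k^2$ by Lemma \ref{lem:fit}(b). With \eqref{eq:geo}, this gives $\E[|W_{k,k}|\one_{F_k}]\le C\sqrt n$. Given $Z$, each $W_{k,l}$ is Gaussian, so $\E(W_{k,l}^4\mid Z)\le3\{\E(W_{k,l}^2\mid Z)\}^2$. The conditional Cauchy--Schwarz inequality yields
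\[
\E[W_{k,l}^2\one_{F_k}]\le C\frac{\sqrt n}{r_k}\,\E W_{k,l}^2\le C\sqrt n\,r_l .
\]
This proves the claim. Sum over $k$, and use $n_1\ge3c_0n/4$ on $\mathcal E$ and $|\hat\tau-\tau|\le2$ elsewhere. The first assertion follows.

For the second, note that $\sqrt n\le r_k\le2n$. In each interval $[2^j,2^{j+1})$ that contains some $r_k$, keep only the largest such $k$. At most $C\log n$ depths remain, including $K$. Every $k_0$ has a retained depth $k\ge k_0$ with $r_k\le2r_{k_0}$. The argument above uses only nested features and increasing radii, so it applies to the retained depths. Since $\Theta_{k_0}\subset\Theta_k$, the result follows. \qed

\section{Proofs of the key lemmas}\label{app:B}

\subsection{Two moment inequalities}

Both inequalities are of a standard kind, and we prove the forms that we need. The first is a bound for read-$b$ families \citep{glss}. The second bounds the discrete divergence operator on polynomials \citep{priv}.

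\begin{lemma}\label{lem:read}
Let $\psi_1,\dots,\psi_n$ be functions of $Z$ with $|\psi_i|\le H$, such that each $Z_j$ enters at most $b$ of them. Put $v=\sum_i\E\psi_i^2$ and $S=\sum_i(\psi_i-\E\psi_i)$. Then
\[
\E S^2\le4bv,\qquad \E S^4\le48bv(\sqrt{bv}+2bH)^2 .
\]
\end{lemma}

\begin{proof}
We use the inequality of \citet{finner}. If $\phi_1,\dots,\phi_n$ are nonnegative functions of independent variables, and each variable enters at most $b$ of them, then $\E\prod_i\phi_i\le\prod_i(\E\phi_i^b)^{1/b}$.

Take $t=(\sqrt{bv}+2bH)^{-1}$ and $\phi_i=\exp\{\pm t(\psi_i-\E\psi_i)\}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E e^{\pm tS}\le e^{bvt^2}\le1+2bvt^2$. Both claims follow from $\cosh x\ge1+x^2/2+x^4/24$.
\end{proof}

Graph distance is symmetric. So if each $\psi_i$ depends only on the treatments in $B_i(l)$, Lemma \ref{lem:read} applies with $b=b_l$.

\begin{lemma}\label{lem:deg}
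Suppose that each $\psi_i$ is a sum of functions of fewer than $r$ treatments, none of which is $Z_i$. Then $\E(\sum_i\xi_i\psi_i)^2\le(r/c_0)\sum_i\E\psi_i^2$.
\end{lemma}

\begin{proof}
The functions $\chi_I=\prod_{j\in I}(Z_j-p_j)/\sqrt{p_j(1-p_j)}$, indexed by sets $I$ of nodes, form an orthonormal basis. Write $\psi_i=\sum_Ia_{i,I}\chi_I$, where $a_{i,I}=0$ if $i\in I$ or $|I|\ge r$. We have $\xi_i=\lambda_i\chi_{\{i\}}$ with $\lambda_i^2=p_i/(1-p_i)\le1/c_0$. The coefficient of $\chi_I$ in $\sum_i\xi_i\psi_i$ is $\sum_{i\in I}\lambda_ia_{i,I\setminus\{i\}}$, which has at most $r$ nonzero terms. Apply the Cauchy--Schwarz inequality to each coefficient and sum over $I$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dec}}

The bound for $U$ follows from $|\xi_i|\le1/c_0$. If $k\ge k_0$, then $V_k=0$. Otherwise Lemma \ref{lem:deg} with $r=b_{k_0}$ bounds $\E V_k^2$.

For $W_{k,l}$, write $X_i=X_i^k$, $b=b_l$ and $\psi_i=\bar f_k(X_i)-\hat f_i^{k,l}$. Note that $w_jY_j=w_j(f_j+\epsilon_j)$. Given $\epsilon$, the $j$th term of $\hat f_i^{k,l}$ depends only on the treatments in $(B_i(k)\setminus\{i\})\cup B_j(h)$. This set has fewer than $2b_h$ elements. It omits $i$, because $j\notin B_i(l)$ and $l\ge h$. Lemma \ref{lem:deg}, applied conditionally on $\epsilon$, gives $\E W_{k,l}^2\le Cb_h\sum_i\E\psi_i^2$. It remains to show that $\sum_i\E\psi_i^2\le Cq(b,d_k)$.

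Fix $x\in\mathcal X_k$, and put $\mu=\mu_k(x)$,
\[
N=\sum_j\one\{X_j=x\},\qquad F=\sum_jw_jf_j\one\{X_j=x\}-\mu\bar f_k(x).
\]
The weight $w_j$ has mean one, is at most $1/c_0$, and is independent of $(f_j,X_j)$. Hence $\E F=0$. On the event $X_i=x$,
\[
(\mu+b)\psi_i=b\bar f_k(x)-F+\sum_{j\in B_i(l)}w_jf_j\one\{X_j=x\}-\sum_{j\notin B_i(l)}w_j\epsilon_j\one\{X_j=x\}.
\]
Squaring, averaging over $\epsilon$ and summing over $i$ gives
\[
\sum_i\E[\psi_i^2\one\{X_i=x\}]\le\frac{C\,\E\{N(b^2+F^2+N)\}}{(\mu+b)^2}.
\]
By Lemma \ref{lem:read}, $\mathrm{Var}(N)$ and $\E F^2$ are at most $Cb\mu$, and $\E F^4\le Cb^2\mu(\mu+b)$. Therefore
\[
\E(NF^2)\le\mu\,\E F^2+\{\mathrm{Var}(N)\,\E F^4\}^{1/2}\le Cb\mu(\mu+b).
\]
The same bound holds for $b^2\E N$ and $\E N^2$. The contribution of $x$ is thus at most $Cb\mu/(\mu+b)\le C\min(b,\mu)$. Summing over the $d_k$ values of $x$ and using $\sum_x\mu_k(x)=n$ completes the proof. \qed

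\subsection{Proof of Lemma \ref{lem:twin}}

For (a), honesty gives $\Prob(\theta\in\Theta_k,\tau\notin\CI)\le\alpha$ and $\Prob(\theta'\in\Theta_K,\tau'\notin\CI)\le\alpha$. Hence
\[
\Prob(\theta\in\Theta_k,\ |\CI|\ge\delta)\ge1/4-2\alpha\ge1/20 .
\]
Conditioning on $\theta$ proves the first bound. The second follows by integrating $|\hat\tau-\tau|+|\hat\tau-\tau'|\ge|\tau-\tau'|$ over the stated event.

For (b), take $f\equiv0$ and compare $\tau_i\equiv0$ with $\tau_i\equiv n^{-1/2}$. Given $Z$, the two laws of $Y$ are within total variation distance $1/2$. Under the first parameter, $\CI$ contains both $0$ and $n^{-1/2}$ with probability at least $1-2\alpha-1/2-\Prob(n_1=0)\ge1/20$. Likewise, the two risks of $\hat\tau$ sum to at least $n^{-1/2}\Prob(n_1>0)/2$. \qed

\subsection{Proof of Lemma \ref{lem:fit}}

Let $A_k^\circ=\min_\varphi\sum_i(1-Z_i)\{f_i-\varphi(X_i^k)\}^2$. Then $0\le A_k^\circ\le n$ and $\E A_k^\circ\le A_k$, and $A_k^\circ=0$ for $k\ge k_0$. Given $Z$, the statistic $R_k$ has mean $A_k^\circ+\nu_k\sigma^2$ and variance $2\nu_k\sigma^4+4\sigma^2A_k^\circ\le6n$.

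If $\sigma$ is unknown, then on $\mathcal E$ we have $\nu_K\ge n_0-d_K\ge c_0n/4$. Since $A_K^\circ=0$, it follows that $\E\{(\hat\sigma^2-\sigma^2)^2\mid Z\}\le C/n$ on $\mathcal E$. Also $|\hat\sigma^2-\sigma^2|\le1$ always. In either case of Assumption \ref{as:var}, the error $\omega_k=\hat A_k-A_k^\circ$ thus satisfies
\[
\E(\omega_k^2\mid Z)\le Cn\ \text{ on }\mathcal E,\qquad \E\omega_k^2\le Cn+Cn^2\Prob(\mathcal E^c)\le Cn .
\]
This proves (a) and (b).

For (c), we may assume $A_k>0$, so that $k<k_0$. Write $b=b_{k_0}$ and $e_i=f_i-\bar f_k(X_i^k)$, so that $|e_i|\le2$. Define
\[
S=\sum_iw_ie_i^2,\qquad F_x=\sum_iw_ie_i\one\{X_i^k=x\},\qquad N_x=\sum_iw_i\one\{X_i^k=x\},
\]
and put $Q_x=F_x^2/N_x$, with $0/0=0$. Since $1-Z_i\ge c_0w_i$, weighted least squares gives
\begin{equation}\label{eq:wls}
A_k^\circ\ge c_0\min_\varphi\sum_iw_i\{e_i-\varphi(X_i^k)\}^2=c_0\Big(S-\sum_xQ_x\Big).
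\end{equation}
We have $\E S=A_k$, $\E F_x=0$ and $\E N_x=\mu_k(x)$. Lemma \ref{lem:read} shows that $\mathrm{Var}(S)\le CbA_k$, and that $\E F_x^2$ and $\mathrm{Var}(N_x)$ are at most $Cb\mu_k(x)$. Because $Q_x\le4N_x$, we get both $\E Q_x\le4\mu_k(x)$ and
\[
\E Q_x\le\frac{2\,\E F_x^2}{\mu_k(x)}+2\mu_k(x)\,\Prob\{N_x<\mu_k(x)/2\}\le Cb .
\]
Hence $\E\sum_xQ_x\le Cq(b,d_k)\le Cu$.

By \eqref{eq:wls}, the event $\hat A_k\le u$ implies that
\[
S<A_k/2\qquad\text{or}\qquad u+|\omega_k|+\sum_xQ_x\ge c_0A_k/2 .
\]
The first event has probability at most $Cb/A_k$ by Chebyshev's inequality. The second has probability at most $Cu/A_k$ by Markov's inequality. Since $b\le u$, this proves (c). \qed

\end{document}
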